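\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\one}{\mathbf 1}

\title{Simulating qubits by bits in the presence of classical feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

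\begin{document}
\maketitle

\begin{abstract}
Suppose that a sender and a receiver share randomness but no entanglement, and that only the sender has an input. Frenkel and Weiner proved that $n$ qubits can then be replaced by $n$ bits in every task. Wilde recently showed that, for transmitting a uniform message, this equivalence survives classical feedback, even over an erasure channel. We ask whether it survives for other tasks, and show that it does not. Two qubits and one feedback bit solve an explicit task with probability $(3+\sqrt5)/6$, whereas two bits achieve at most $5/6$. An advantage persists for erasure probabilities below $(3-\sqrt5)/4$. For every fixed $s$ and all large $n$, we construct a task that two noiseless quantum messages of total length $n$, separated by feedback, solve with error $2^{-\Omega(n)}$, while $n+s$ bits leave an error bounded below by a positive constant depending only on $s$. In the other direction, there is no advantage at zero error, and every $k$-round protocol with $n$ qubits has an exact simulation with $n+O(k\log n)$ bits. For each fixed $k\geq2$, the worst-case cost of exact simulation is therefore $n+\Theta(\log n)$ bits. At total-variation error $\delta$, it is $n+\Theta(\log\min\{n,\log(1/\delta)\})$ bits as this minimum grows.
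\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation}
Alice holds a classical input $x$ and sends a $D$-dimensional quantum system to Bob, who measures it and announces an output $y$. If they share no entanglement, the system carries at most $\log D$ bits of mutual information~\cite{Holevo73}. A much stronger statement is also true. Frenkel and Weiner showed that the entire conditional distribution of $y$ given $x$ can be reproduced with shared randomness and a classical message taking $D$ values~\cite{FW15}. Thus no prior on $x$ and no measure of distortion can distinguish a quantum system from a classical one of the same size.

Now let Alice send her system in several pieces, and let Bob measure and reply classically between them. Wilde proved that the probability of decoding one of $M$ equiprobable messages is still at most $D/M$, where $D$ is the product of the forward dimensions~\cite{Wilde26}. He used this bound to find the optimal success probability of the quantum erasure channel with classical feedback, and found that a classical protocol attains it. For that task, quantum encoding can help when feedback is absent and never helps when feedback is present.

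These two results suggest a common generalization. Does the Frenkel--Weiner theorem hold with classical feedback? If it does not, how many additional bits are needed to restore it? A positive answer to the first question is plausible, because feedback from a receiver with no input is useless to a noiseless classical protocol that already has shared randomness. The known arguments do not settle the matter. Wilde represents all of Bob's operations by one measurement, but the state being measured depends on the feedback transcript. That dependence does not affect a dimension count. It does obstruct the proof of Frenkel and Weiner, which needs a single state for each input.

\subsection{Summary of results}
Consider noiseless protocols with at most $k$ forward quantum messages of total dimension at most $2^n$. Classical feedback and shared randomness are free, there is no initial entanglement, and Bob has no input. Let $\Delta_k(n,\delta)$ be the least integer $s\geq0$ such that $n+s$ classical bits and shared randomness simulate every such protocol within total-variation distance $\delta$ on every input. The Frenkel--Weiner theorem says that $\Delta_1(n,0)=0$. Our main conclusion, Corollary~\ref{cor:overhead}, is that for every fixed $k\geq2$,
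\begin{equation}
 \Delta_k(n,\delta)=\Theta\!\left(\log\min\{n,\log(1/\delta)\}\right)
 \label{eq:intro-main}
\end{equation}
as the minimum tends to infinity. In particular, exact simulation costs $n+\Theta(\log n)$ bits. A single round of feedback already makes the overhead unbounded.

The equivalence first fails with two qubits. Theorem~\ref{thm:two-qubits} gives a task with eight outputs for which two bits, or two qubits without feedback, succeed with probability at most $5/6$. Two qubits with one feedback bit succeed with probability $(3+\sqrt5)/6\approx0.873$. Bob measures the first qubit weakly. This reveals information to first order in the measurement strength, while harming subsequent dense coding only to second order. Corollary~\ref{cor:erasure} carries the advantage over to two uses of the qubit erasure channel with erasure probability below $(3-\sqrt5)/4$. The optimality of classical feedback protocols in~\cite{Wilde26} therefore does not extend to lossy transmission.

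The lower bound in \eqref{eq:intro-main} comes from a much larger separation in error probability. For every fixed $s$ and all large $n$, Theorem~\ref{thm:separation} gives a task with
\begin{equation}
 \text{error}\leq2^{-c_sn}\ \text{ using $n$ qubits in two rounds},
 \qquad
 \text{error}\geq c_s'\ \text{ using $n+s$ bits},
 \label{eq:intro-separation}
\end{equation}
where $c_s,c_s'>0$ depend only on $s$. Bob makes a noisy measurement of many symbols, and Alice keeps one of them entangled with her memory. The small amount of entanglement that usually remains lets her suppress any short list of Bob's final outcomes.

For the upper bound, Proposition~\ref{prop:zero-error} first shows that a task solved with no error by $n$ qubits and feedback is also solved with no error by $n$ bits. Thus the quantum error in \eqref{eq:intro-separation} cannot be reduced to zero. A quantitative version of that argument gives Theorem~\ref{thm:simulation}: a $k$-round protocol of dimension $D\geq2$ has an exact simulation by a classical message with at most $D(10\lceil\log D\rceil)^{k+1}$ values. This bound is independent of the sizes of the input, output, and feedback alphabets.

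\subsection{Relation to prior work}
The two closest results are those of Frenkel and Weiner~\cite{FW15} and Wilde~\cite{Wilde26}. The first covers every task but allows no feedback. The second allows feedback but concerns the decoding of a uniform message; it builds on the dimension bounds of Nayak and Salzman~\cite{NS06}. We use the coupling argument of the first paper and the dimension bound of the second. Both are stated in Section~\ref{sec:model}.

The least classical alphabet size that simulates a system is called its signaling dimension. Dall'Arno \textit{et al}.~proposed the no-hypersignaling principle, under which this quantity is submultiplicative when systems are combined~\cite{DBTBV17}. Quantum theory obeys that principle. Our results show that its interactive analogue, in which the receiver replies between two transmissions, fails in quantum theory by an unbounded factor.

Earlier separations for a receiver without an input rely on other resources or constraints. Entanglement supplied for free improves a noiseless classical channel in some tasks~\cite{CLMW11,FW22}. Tavakoli recently showed that an entanglement-assisted trit has no exact simulation by a bounded classical message~\cite{Tavakoli26}. His protocol steers Bob's system away from a prescribed list of outcomes using a Gram-matrix estimate, and Lemma~\ref{lem:cancel} below is similar in spirit. When the transmission of Bob's share of the entanglement is counted, however, these protocols fall under the Frenkel--Weiner theorem; see~\cite[Eq.~(9)]{Tavakoli26}. Here every qubit that reaches Bob is counted. Patra \textit{et al}.~obtain an advantage by imposing concealment constraints on Alice's preparations~\cite{PMP26}, whereas we leave the classical protocols unconstrained.

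Several ingredients are standard, and we do not claim them as new. These are dense coding~\cite{BW92}, approximate simulation by rejection sampling (see, for example,~\cite{CLMW11,Tavakoli26}), and the greedy covering argument in Proposition~\ref{prop:greedy}~\cite{NWF78,BF18}. Rejection sampling gives an overhead of $\log\log(1/\delta)+O(1)$ bits, which is infinite at $\delta=0$. We show that this order is necessary when $2^{-n}\leq\delta\ll1$, and we give a finite bound at $\delta=0$. The determinant potential in Lemma~\ref{lem:selection} is borrowed from online learning and matrix sampling~\cite{APS11,CMP16}.

\subsection{Organization of the paper}
Section~\ref{sec:model} defines the model and recalls the tools that we take from earlier work. Section~\ref{sec:example} treats the two-qubit task and the erasure channel. Section~\ref{sec:lower} proves the separation in \eqref{eq:intro-separation}, and Section~\ref{sec:upper} constructs the exact simulation. The two bounds are combined in Section~\ref{sec:asymptotic}. Section~\ref{sec:conclusion} closes with open questions.

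\section{Notation and communication model}\label{sec:model}
All alphabets are finite and all Hilbert spaces are finite dimensional. We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, $[m]$ for $\{1,\ldots,m\}$, and $\Pi_V$ for the projector onto a subspace $V$. The \emph{weight outside $V$} of a state $\sigma$ is $\Tr[(I-\Pi_V)\sigma]$.

\subsection{Protocols, tasks, and simulation}
We use the feedback model of~\cite{Wilde26}, with a general input in place of a uniform message. Alice receives $x$, and Bob receives no input. They may share randomness independent of $x$, but no entanglement. In round $i\in[k]$, Alice sends a system $Q_i$ of a fixed dimension $d_i$ through a noiseless channel. Bob applies an instrument to $Q_i$ and his memory and may send its classical outcome to Alice. Both parties may keep quantum memories. After round $k$, Bob announces an output $y\in\cY$. The \emph{dimension} of the protocol is
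\begin{equation}
 D\coloneqq d_1d_2\cdots d_k,
\end{equation}
and the protocol \emph{uses at most $n$ qubits} if $D\leq2^n$. We write $P(y|x)$ for its output distribution and $P(B|x)$ for the probability of a set $B\subseteq\cY$.

A \emph{classical protocol of size $L$} uses shared randomness and one message with $L$ values. Several classical messages with feedback give nothing more, if their alphabet sizes have product $L$. Indeed, once all randomness is fixed, Bob's replies and his output are functions of the messages he has received. A classical protocol \emph{simulates $P$ within $\delta$} if, for every $x$, its output distribution is within total-variation distance $\delta$ of $P(\cdot|x)$.

A \emph{task} consists of a distribution on inputs and a set $A_x\subseteq\cY$ of acceptable outputs for each input. The error of a protocol is $\Pr(y\notin A_x)$. This is the excess-distortion criterion of lossy source coding. A deterministic classical protocol of size $L$ has a list $H$ of at most $L$ possible outputs. Hence the least classical error is
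\begin{equation}
 \min_{H\subseteq\cY,\ |H|\leq L}\Pr(A_x\cap H=\emptyset).
 \label{eq:list-error}
\end{equation}

\subsection{Two tools from earlier work}
The Frenkel--Weiner theorem~\cite[Theorem~3]{FW15} states that a protocol of dimension $D$ without feedback is simulated exactly by a classical protocol of size $D$. The last step of its proof applies to any conditional distribution, and we record it separately.

\begin{lemma}[Simulation by a random list~\cite{FW15}]\label{lem:list}
Suppose that a random set $H\subseteq\cY$, chosen independently of $x$, always has at most $L$ elements and satisfies
\begin{equation}
 \Pr(H\subseteq B)\leq P(B|x)\qquad\text{for all }x\text{ and all }B\subseteq\cY.
 \label{eq:list-condition}
\end{equation}
Then a classical protocol of size $L$ simulates $P$ exactly.
\end{lemma}
\begin{proof}
Fix $x$. If a family $\mathcal F$ of lists has union $B$, then $\Pr(H\in\mathcal F)\leq P(B|x)$. By the supply--demand form of Hall's theorem, $H$ can be coupled to a variable $y\sim P(\cdot|x)$ so that $y\in H$ with probability one. The parties share $H$. Alice draws $y$ from its conditional distribution given $H$ and sends its position in the list.
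\end{proof}

The dimension bound of~\cite[Lemma~3.1]{Wilde26} states that a feedback protocol of dimension $D$ decodes one of $M$ equiprobable messages with probability at most $D/M$. We need the following consequence.

\begin{lemma}[A dominating distribution]\label{lem:dominate}
For a protocol of dimension $D$ with any number of rounds, there is a probability distribution $\nu$ on $\cY$ such that $P(y|x)\leq D\nu(y)$ for all $x,y$. Consequently, a classical protocol of size $L$ simulates $P$ within $e^{-L/D}$.
\end{lemma}
\begin{proof}
Regard $\cY$ as a message set, and encode $y$ by an input that maximizes $P(y|x)$. The dimension bound gives $\sum_y\max_xP(y|x)\leq D$. Take $\nu(y)$ proportional to $\max_xP(y|x)$.

For the second assertion, the parties share $L$ independent samples from $\nu$. Alice accepts a sample $y$ with probability $P(y|x)/(D\nu(y))$ and sends the index of the first accepted sample. Each sample is accepted with probability $1/D$, and an accepted sample has distribution $P(\cdot|x)$. With probability at most $e^{-L/D}$ none is accepted, and she sends an arbitrary index.
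\end{proof}

\section{Two qubits and one feedback bit outperform two bits}\label{sec:example}
We begin with a small example that contains the mechanism used later. Alice can use her first qubit either to carry a bit or to distribute entanglement. Bob does not know which she has done, so he measures the qubit only weakly.

\subsection{The noiseless task}
The outputs are triples $(f,r,a)\in\{0,1\}^3$. Alice's input is an acceptable set of one of two kinds:
\begin{equation}
 \{(z,r,0),(z,r,1)\}
 \qquad\text{or}\qquad
 \{(0,r_0,a_0),(1,r_1,a_1)\}.
 \label{eq:small-task}
\end{equation}
The first kind occurs with probability $1/3$ and the second with probability $2/3$. In each case, the bits that specify the set are uniform and independent.

\begin{theorem}[Failure of the Frenkel--Weiner theorem with feedback]\label{thm:two-qubits}
For the task \eqref{eq:small-task}, the optimal success probability is $5/6$ with two bits, and also with two qubits and no feedback. Two qubits separated by one bit of feedback achieve $(3+\sqrt5)/6$.
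\end{theorem}
\begin{proof}
Consider a list of four outputs, of which $j$ have $f=0$. The four sets of the first kind are disjoint, with two for each value of $f$, so the list misses at least $|j-2|$ of them. It misses exactly $j(4-j)$ of the sixteen sets of the second kind. Its error is therefore at least
\begin{equation}
 \frac{|j-2|}{12}+\frac{j(4-j)}{24}\geq\frac16
 \qquad(j=0,1,2,3,4).
\end{equation}
The four outputs with $f=0$ attain $1/6$. The Frenkel--Weiner theorem gives the same value for two qubits without feedback.

For the feedback protocol, fix $t\in[0,1/2]$. Bob applies to the first qubit the instrument with Kraus operators
\begin{equation}
 K_f\coloneqq\sqrt{\tfrac12+t}\,\proj f+\sqrt{\tfrac12-t}\,\proj{f\oplus1},
 \qquad f\in\{0,1\},
\end{equation}
and returns $f$. When the second qubit arrives, he measures both in the Bell basis
\begin{equation}
 \ket{\Phi_{r,a}}\coloneqq\frac{\ket{0,r}+(-1)^a\ket{1,r\oplus1}}{\sqrt2}
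\end{equation}
and announces $(f,r,a)$.

On an input of the first kind, Alice sends $\ket z$ and then $\ket{z\oplus r}$. Bob always finds the correct $r$, and he obtains $f=z$ with probability $\frac12+t$. On an input of the second kind, she sends half of $\ket{\Phi_{0,0}}$. After learning $f$, she applies the Pauli operator $X^{r_f}Z^{a_f}$ to the other half and sends it. The success probability is
\begin{equation}
 \sum_f\big|\bra{\Phi_{0,0}}K_f\otimes I\ket{\Phi_{0,0}}\big|^2
 =\sum_f\frac{(\Tr K_f)^2}4=\frac12+\sqrt{\frac14-t^2}.
\end{equation}
The average over the two kinds is $\frac12+\frac13t+\frac23\sqrt{\frac14-t^2}$. At $t=1/(2\sqrt5)$, this equals $(3+\sqrt5)/6$.
\end{proof}

\subsection{The same task over an erasure channel}
Suppose now that each transmission is independently replaced, with probability $p$, by a flag that Bob can recognize. Set $q\coloneqq1-p$. A classical protocol in this setting is a protocol for the classical erasure channel with the same alphabet size, with unrestricted feedback.

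\begin{corollary}[A quantum advantage with erasures and feedback]\label{cor:erasure}
For two uses of the qubit erasure channel with feedback, the optimal classical success probability for \eqref{eq:small-task} is
\begin{equation}
 \tfrac14p^2+pq+\tfrac56q^2.
 \label{eq:erasure-classical}
\end{equation}
If $p<(3-\sqrt5)/4$, a quantum protocol exceeds this value by $q\big((\sqrt5-2)q-p\big)/6>0$.
\end{corollary}
\begin{proof}
Each fixed output is acceptable with probability $1/4$. Lists of sizes one, two, and four thus succeed with probability at most $1/4$, $1/2$, and $5/6$. Conditioning on the erasure pattern, which is independent of the input, shows that \eqref{eq:erasure-classical} is an upper bound. To attain it, Alice chooses an acceptable output $(0,r,a)$ whenever one exists, taking $a=0$ if she can. She repeats $r$ until it arrives and then sends $a$. Bob replaces missing bits by zero.

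The quantum protocol starts as in Theorem~\ref{thm:two-qubits}. If the first qubit is erased, the parties follow the classical protocol for the remaining use. If only the second is erased, Bob measures the first in the computational basis, obtains $z$, and announces $(z,0,0)$. He then succeeds with probability $\frac13\cdot\frac12+\frac23\cdot\frac14=\frac13$. Relative to \eqref{eq:erasure-classical}, the protocol loses $1/6$ with probability $pq$ and gains $(\sqrt5-2)/6$ with probability $q^2$. Finally, $p<(\sqrt5-2)q$ is equivalent to $p<(3-\sqrt5)/4$.
\end{proof}

A standard covering argument limits the gain in success probability for all tasks and blocklengths. This is why the next section compares error probabilities.

\begin{proposition}[A limit on the gain in success probability]\label{prop:greedy}
If a quantum feedback protocol solves a task with probability $v$ using a $d$-dimensional erasure channel, then a classical feedback protocol with the same number of uses solves it with probability at least $(1-e^{-1})v$.
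\end{proposition}
\begin{proof}
Choose outputs $y_0,y_1,\ldots$ greedily, each maximizing the probability that it is acceptable while none of its predecessors is. Let $u_j$ be the probability that one of the first $j$ is acceptable. Given a set $S$ of unerased positions, the quantum protocol is a noiseless protocol of dimension $L=d^{|S|}$, as in~\cite[Section~4.1]{Wilde26}. Let $v_S$ be its success probability. Inputs not covered by the first $j$ outputs contribute at least $v_S-u_j$ to $v_S$. A sample from the distribution in Lemma~\ref{lem:dominate} therefore shows that $u_{j+1}-u_j\geq(v_S-u_j)/L$. Hence $u_L\geq(1-e^{-1})v_S$.

Alice finds the first acceptable $y_j$ and sends the base-$d$ digits of $j$, least significant first, repeating each until it arrives. Bob replaces missing digits by zero. He succeeds whenever $j<d^{|S|}$, and averaging over $S$ completes the proof.
\end{proof}

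\section{An exponential separation in error probability}\label{sec:lower}
We return to noiseless transmission and show that no fixed number of extra bits compensates for one round of feedback. After stating the result, we describe Bob's operations, establish the interference property used by Alice, define the task, and prove the classical converse.

\begin{theorem}[Separation from $n+s$ bits]\label{thm:separation}
Let $s\geq0$ be an integer, and set $\theta\coloneqq2^{s+6}$ and $\kappa\coloneqq3s+23$. For every integer $n\geq\theta^5$, there is a task with the following properties.
\begin{enumerate}[label=(\roman*)]
\item A two-round feedback protocol using at most $n$ qubits has error at most $e^{-n/(24\theta\kappa)}$.
\item Every classical protocol of size $2^{n+s}$ has error at least $2^{-32\theta^4\kappa}$. So does every protocol that uses at most $n+s$ qubits and no feedback.
\end{enumerate}
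\end{theorem}

\subsection{The systems and the receiver's measurements}
Bob will read $m$ symbols through a small amount of noise. He will then make a generalized Bell measurement on one of them, at a position named in the second message. Set
\begin{equation}
 b\coloneqq32\theta^3=2^\kappa,\qquad
 \Sigma\coloneqq\mathbb F_2^\kappa,\qquad
 \eta\coloneqq\frac1{2\theta}.
\end{equation}
Note that $\theta\geq64$ and $\kappa\leq\theta/2$. Let $m$ be the largest multiple of $2\theta$ with $m\kappa\leq n/2$. Then $m\geq n/(4\kappa)$. Put $h\coloneqq m/\theta=2\eta m$.

Let $\cT$ be a set of labels, whose size is the largest multiple of $b!$ for which
\begin{equation}
 D\coloneqq b^m\,m\,T\leq2^n,\qquad\text{where }T\coloneqq b|\cT|.
\end{equation}
This multiple is positive, because $\log(m\,b\,b!)\leq\log n+(b+1)\kappa\leq\log n+17\theta^4\leq n/2$. Maximality gives $D>2^{n-1}$, and so
\begin{equation}
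 2^{n+s}\leq\theta D/32.
 \label{eq:list-size}
\end{equation}
Assign to each $t\in\cT$ a permutation $\pi_t$ of $\Sigma$, using every permutation equally often.

The first system $Q_1$ has basis $\ket z$ with $z\in\Sigma^m$. The second system $Q_2$ has basis $\ket{j,t,u}$ with $j\in[m]$, $t\in\cT$, and $u\in\Sigma$. The product of their dimensions is $D$. For $u,u'\in\Sigma$, let $w(u'|u)$ equal $1-\eta$ if $u'=u$ and $\eta/(b-1)$ otherwise. Bob's first instrument has Kraus operators
\begin{equation}
 K_f\coloneqq\sum_{z\in\Sigma^m}\Big(\prod_{j=1}^mw(f_j|z_j)\Big)^{1/2}\proj z,
 \qquad f\in\Sigma^m,
 \label{eq:noisy-reading}
\end{equation}
and he returns $f$ to Alice.

A \emph{line in direction $j$} is a set $\cL$ of $b$ points of $\Sigma^m$ that agree outside coordinate $j$. Write $\cL(u)$ for its point with $j$th coordinate $u$. A \emph{block} is a triple $g=(\cL,t,r)$ with $t\in\cT$ and $r\in\Sigma$, so each line carries $T$ blocks. If $\cL$ has direction $j$, define
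\begin{equation}
 \ket{g;u}\coloneqq\ket{\cL(u)}_{Q_1}\ket{j,t,u+r}_{Q_2},
 \qquad
 \ket{\Phi_{g,a}}\coloneqq\frac1{\sqrt b}\sum_{u\in\Sigma}(-1)^{a\cdot\pi_t(u)}\ket{g;u}
 \quad(a\in\Sigma).
 \label{eq:block-basis}
\end{equation}
Every computational-basis vector of $Q_1Q_2$ occurs exactly once among the $\ket{g;u}$. The vectors $\ket{\Phi_{g,a}}$ therefore form an orthonormal basis. Bob measures in this basis and announces $y=(f,g,a)$.

The \emph{direction} of this output is the direction $j$ of its line, and its \emph{root} is the point $\cL(f_j)$. The root is the point of the line closest to $f$ in Hamming distance.

\subsection{Suppressing a short list of outcomes}
Suppose that Alice's first message is spread over a set $U$ of positions on a line and is purified by her memory. After \eqref{eq:noisy-reading}, the root usually carries almost all of the probability. The other points are numerous, however, and their amplitudes together can cancel that of the root on several outcomes at once.

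Let $U\subseteq\Sigma$ have size $b/2$. Call a permutation $\pi$ \emph{balanced for $U$} if
\begin{equation}
 \Big|\sum_{u\in U}(-1)^{a\cdot\pi(u)}\Big|\leq\frac b{8\theta}
 \qquad\text{for every }a\neq0.
 \label{eq:balanced}
\end{equation}

\begin{lemma}[Cancellation by small amplitudes]\label{lem:cancel}
At least half of all permutations are balanced for $U$. If $\pi$ is balanced, $u\in U$, and $\Lambda\subseteq\Sigma$ has size $\theta$, then there are real numbers $(v_{u'})_{u'\in U}$ such that
\begin{equation}
 v_u=\sqrt{1-\eta},\qquad
 v_{u'}^2\leq\frac\eta b\quad(u'\neq u),\qquad
 \sum_{u'\in U}(-1)^{a\cdot\pi(u')}v_{u'}=0\quad(a\in\Lambda).
 \label{eq:cancel}
\end{equation}
\end{lemma}
\begin{proof}
For a uniform permutation and $a\neq0$, the sum in \eqref{eq:balanced} consists of $b/2$ signs drawn without replacement from a population of mean zero. By Hoeffding's inequality~\cite[Theorems~2 and~4]{Hoeffding63}, its absolute value exceeds $\tau$ with probability at most $2e^{-\tau^2/b}$. Taking $\tau=b/(8\theta)$ and summing over $a$ bounds the fraction of unbalanced permutations by $64\theta^3e^{-\theta/2}$. This is less than $1/2$ for $\theta\geq64$.

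Write $\chi_a(u')\coloneqq(-1)^{a\cdot\pi(u')}$, and consider the Gram matrix
\begin{equation}
 G_{a,a'}\coloneqq\sum_{u'\in U\setminus\{u\}}\chi_a(u')\chi_{a'}(u'),
 \qquad a,a'\in\Lambda.
\end{equation}
Its diagonal entries equal $b/2-1$. Since $\chi_a\chi_{a'}=\chi_{a+a'}$, its other entries have absolute value at most $b/(8\theta)+1$. Its least eigenvalue is thus at least $b/2-b/8-\theta\geq b/4$. Let $\gamma$ solve $(G\gamma)_a=-\sqrt{1-\eta}\,\chi_a(u)$ for $a\in\Lambda$, and set
\begin{equation}
 v_{u'}\coloneqq\sum_{a\in\Lambda}\gamma_a\chi_a(u')\qquad(u'\neq u).
\end{equation}
The last condition in \eqref{eq:cancel} holds by construction. Moreover, $\|\gamma\|_2\leq4\sqrt\theta/b$, so that $|v_{u'}|\leq\|\gamma\|_1\leq4\theta/b$. The proof ends with the identity $16\theta^2/b^2=\eta/b$.
\end{proof}

\subsection{The task and the quantum protocol}
Alice's input is generated in three steps. Given the first step, all choices in the other two are independent.
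\begin{enumerate}
\item Choose a uniform line $\cL$, and let $i$ be its direction. Independently choose a uniform set $U\subseteq\Sigma$ of size $b/2$. Call $f\in\Sigma^m$ \emph{near} if it disagrees with the points of $\cL$ in fewer than $h$ of the coordinates other than $i$.
\item For each $u\in U$, choose a \emph{main block} $g_u=(\cL,t,r)$ uniformly among the blocks on $\cL$ for which $\pi_t$ is balanced for $U$. Also choose a uniform set $\Lambda_u\subseteq\Sigma$ of size $\theta$.
\item For each $u\in U$ and each near $f$ with $f_i\neq u$, choose a \emph{spare block} $g_{u,f}$. It is uniform among the blocks whose line passes through $\cL(u)$ in a direction $j$ satisfying $f_j=\cL(u)_j$.
\end{enumerate}
Lemma~\ref{lem:cancel} provides at least $T/2$ choices for a main block. A near $f$ differs from $\cL(u)$ in at most $h\leq m/2$ coordinates, so there are at least $mT/2$ choices for a spare block.

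The acceptable outputs are those of the forms
\begin{align}
 &(f,g_u,a)&&\text{with }u\in U,\ f\text{ near},\ f_i=u,\ a\notin\Lambda_u,
 \label{eq:main-outputs}\\
 &(f,g_{u,f},a)&&\text{with }u\in U,\ f\text{ near},\ f_i\neq u,\ a\in\Sigma.
 \label{eq:spare-outputs}
\end{align}
In both cases the root is $\cL(u)$, and $f$ differs from the root in at most $h$ coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:separation}(i)]
Alice prepares $|U|^{-1/2}\sum_{u\in U}\ket u_R\ket{\cL(u)}_{Q_1}$, keeps $R$, and sends $Q_1$. Each coordinate other than $i$ is misread independently with probability $\eta$. Since $h=2\eta m$, the Chernoff bound gives
\begin{equation}
 \Pr(f\text{ is not near})\leq e^{-\eta m/3}=e^{-m/(6\theta)}\leq e^{-n/(24\theta\kappa)}.
\end{equation}
It suffices to show that Alice succeeds with certainty when $f$ is near.

Conditional on $f$, the state of $RQ_1$ is pure, and Bob's marginal is proportional to
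\begin{equation}
 \sigma_f\coloneqq\sum_{u\in U}w(f_i|u)\proj{\cL(u)}.
\end{equation}
Purifications of a given state are related by isometries on the purifying system. Alice can therefore apply a channel from $R$ to $Q_2$ that produces any state of $Q_1Q_2$ with this marginal. We exhibit a suitable extension of $\sigma_f$.

If $f_i\in U$, apply Lemma~\ref{lem:cancel} with $u=f_i$, the permutation of $g_u$, and $\Lambda=\Lambda_u$, and set
\begin{equation}
 \ket\psi\coloneqq\sum_{u'\in U}v_{u'}\ket{g_u;u'}.
\end{equation}
If $f_i\notin U$, set $v=0$ and $\ket\psi=0$. In either case, define
\begin{equation}
 \omega_f\coloneqq\proj\psi
 +\sum_{u'\in U\setminus\{f_i\}}\left(\frac\eta{b-1}-v_{u'}^2\right)\proj{g_{u',f};\,\cL(u')_{j(u')}},
 \label{eq:extension}
\end{equation}
where $j(u')$ is the direction of $g_{u',f}$. The basis vector in this sum is the one in the spare block whose $Q_1$ component is $\ket{\cL(u')}$. Its coefficient is nonnegative by \eqref{eq:cancel}.

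The terms of $\ket\psi$ have orthogonal $Q_2$ components, so
\begin{equation}
 \Tr_{Q_2}\proj\psi=\sum_{u'\in U}v_{u'}^2\proj{\cL(u')},
 \qquad\text{and hence}\qquad
 \Tr_{Q_2}\omega_f=\sigma_f.
\end{equation}
When it is nonzero, $\ket\psi$ lies in the main block $g_u$ and is orthogonal to $\ket{\Phi_{g_u,a}}$ for every $a\in\Lambda_u$. It produces only outputs of the form \eqref{eq:main-outputs}. The remaining terms of \eqref{eq:extension} produce only outputs of the form \eqref{eq:spare-outputs}.
\end{proof}

\subsection{The classical converse}
A classical list has two ways to guard a point of Alice's line. It can contain many outputs with that root and direction $i$, or it can contain outputs with that root whose reading $f$ is wrong at position $i$. The first is too expensive to do at most points. So is the second, because an acceptable output has a wrong reading in at most a fraction $1/\theta$ of the positions.

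\begin{proof}[Proof of Theorem~\ref{thm:separation}(ii)]
The claim for quantum protocols without feedback follows from the classical claim and the Frenkel--Weiner theorem. By \eqref{eq:list-error} and \eqref{eq:list-size}, we may fix a list $H$ with $|H|\leq\theta D/32$. Delete from it every output whose reading $f$ differs from its root in more than $h$ coordinates, since such an output is never acceptable.

For $z\in\Sigma^m$ and $i\in[m]$, define
\begin{align}
 \alpha(z,i)&\coloneqq\frac1T\,\big|\{y\in H:y\text{ has root }z\text{ and direction }i\}\big|,\\
 \beta(z,i)&\coloneqq\frac1{mT}\,\big|\{(f,g,a)\in H:(f,g,a)\text{ has root }z\text{ and }f_i\neq z_i\}\big|.
\end{align}
Each output is counted for one pair $(z,i)$ in the first line and for at most $h$ pairs in the second. Averaging over the $b^mm$ pairs gives
\begin{equation}
 \E[\alpha]=\frac{|H|}D\leq\frac\theta{32},
 \qquad
 \E[\beta]\leq\frac hm\cdot\frac{|H|}D\leq\frac1{32}.
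\end{equation}
Call $(z,i)$ \emph{light} if $\alpha(z,i)\leq\theta/4$ and $\beta(z,i)\leq1/4$. By Markov's inequality, at most a quarter of the pairs are not light. A uniform point on a uniform line determines a uniform pair. Hence, with probability at least $1/2$ over $\cL$, at least $b/2$ of the pairs $(\cL(u),i)$ are light. There are at most $2^b$ choices of $U$, so
\begin{equation}
 \Pr\big((\cL(u),i)\text{ is light for every }u\in U\big)\geq2^{-b-1}.
 \label{eq:all-light}
\end{equation}

Fix such $\cL$ and $U$, and consider one $u\in U$. At most $T\theta/4$ outputs in $H$ have root $\cL(u)$ and direction $i$, and $g_u$ is uniform on at least $T/2$ blocks. With probability at least $1/2$, at most $\theta$ of these outputs have block $g_u$. In that event, $\Lambda_u$ contains all of their labels $a$ with probability at least $\binom b\theta^{-1}\geq b^{-\theta}$. Thus $H$ avoids the outputs \eqref{eq:main-outputs} for this $u$ with probability at least $b^{-\theta}/2$.

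At most $mT/4$ outputs in $H$ have root $\cL(u)$ and $f_i\neq u$. Each of them has the form \eqref{eq:spare-outputs} with probability at most $2/(mT)$. By the union bound, $H$ avoids the outputs \eqref{eq:spare-outputs} for this $u$ with probability at least $1/2$.

These two events are independent of each other and across $u\in U$. Together with \eqref{eq:all-light}, this gives
\begin{equation}
 \Pr(A_x\cap H=\emptyset)
 \geq2^{-b-1}\left(\frac{b^{-\theta}}4\right)^{b/2}
 =2^{-2b-1-\theta\kappa b/2}
 \geq2^{-\theta\kappa b}=2^{-32\theta^4\kappa}.\qedhere
\end{equation}
\end{proof}

\begin{remark}[Size of the constants]
We have not optimized the constants, and the classical error guaranteed by Theorem~\ref{thm:separation} is numerically tiny. Its significance is that it does not depend on $n$. Its doubly exponential decay in $s$ is unavoidable: by Lemma~\ref{lem:dominate}, a classical protocol of size $2^{n+s}$ comes within $e^{-2^s}$ of the quantum error.
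\end{remark}

\section{Exact simulation with logarithmic overhead per round}\label{sec:upper}
Rejection sampling never gives an exact simulation with a bounded message. To obtain one, we construct a short list that meets every set of outputs on which Alice can concentrate almost all of the probability. We first treat sets that carry all of the probability, where linear algebra suffices, and then make that argument quantitative.

Throughout this section we put Bob's operations in a normal form. Fix the shared randomness, since simulations for its different values can be mixed. Absorb Bob's initial state into his first instrument. Refine each instrument so that every outcome $c$ has a single nonzero Kraus operator $K_c$; both parties may ignore the added information. Restrict Bob's new memory to the range of $K_c$, so that every space on which he acts has dimension at most $D$. Finally, refine his last measurement to have rank one. Bob's strategy is now a tree of depth $k$. His memory is one dimensional at the root and at the leaves, and each leaf is labeled by an output.

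A \emph{continuation} from a node consists of a joint state of the two memories and Alice's subsequent operations. It determines a distribution $P$ on $\cY$.

\subsection{Tasks solved without error}
The idea is to divide the dimension of Bob's space among the outcomes of his instrument.

\begin{proposition}[No advantage at zero error]\label{prop:zero-error}
If a feedback protocol of dimension $D$, with any number of rounds, solves a task with zero error, then so does a classical protocol of size $D$.
\end{proposition}
\begin{proof}
Consider a node at which the remaining messages have total dimension $F$, and a nonzero subspace $V$ of Bob's memory. We claim that there is a list $H$ with $|H|\leq F\dim V$ such that $P(H)>0$ for every continuation in which Bob's state is supported on $V$. At a leaf, take the label of the leaf.

At another node, let $Q$ be the next message and $K_1,K_2,\ldots$ the Kraus operators. Set
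\begin{equation}
 W_0\coloneqq V\otimes Q,\qquad
 W_c\coloneqq W_{c-1}\cap\ker K_c,\qquad
 V_c\coloneqq K_cW_{c-1}.
\end{equation}
Since $\dim V_c=\dim W_{c-1}-\dim W_c$, these dimensions sum to at most $\dim W_0$. Let $H$ be the union of the lists supplied by induction for the nonzero $V_c$. After $Q$ arrives, Bob's state is supported on $W_0$. If $c$ is the first outcome of positive probability, this state is supported on $W_{c-1}$, and the state conditioned on $c$ is supported on $V_c$. Hence $P(H)>0$.

At the root, the claim gives a list of at most $D$ outputs that meets every set $A_x$ with $P(A_x|x)=1$.
\end{proof}

\subsection{Selecting a few outcomes of an instrument}
The outcome $c$ used in the preceding proof may have arbitrarily small probability. A small overall error then says nothing about the error conditioned on $c$. The next lemma repairs this defect by selecting outcomes at random and attaching a probability threshold to each one.

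Assume $D\geq2$, and set
\begin{equation}
 \ell\coloneqq\lceil\log D\rceil,\qquad\Gamma\coloneqq10\ell.
\end{equation}

\begin{lemma}[Random selection of outcomes]\label{lem:selection}
Let $(K_c)_c$ be an instrument on a space of dimension at most $D$, with $E_c\coloneqq K_c^\dagger K_c\neq0$. Let $W$ be a nonzero subspace, and let $\Theta\geq\Gamma D+2$. There is a random finite sequence of outcomes $c_i$, nonzero subspaces $V_i$ of their output spaces, and numbers $\lambda_i>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every realization satisfies $\sum_i\dim V_i\leq\Gamma\dim W$.
\item For every realization and every state $\sigma$ of weight at most $\Theta^{-\Gamma}$ outside $W$, there is an index $i$ such that $\Tr[E_{c_i}\sigma]\geq\lambda_i$ and the state conditioned on $c_i$ has weight at most $\Theta^{-1}$ outside $V_i$.
\item Every outcome $c$ satisfies $\E\big[\sum_i\one\{c_i=c\}/\lambda_i\big]\leq\Theta^\Gamma$.
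\end{enumerate}
\end{lemma}
\begin{proof}
We maintain a positive definite operator that records the selections made so far:
\begin{equation}
 M_0\coloneqq\Pi_W+\Theta^\Gamma(I-\Pi_W),
 \qquad
 M_i\coloneqq M_{i-1}+E_{c_i}/\lambda_i.
\end{equation}
The process stops as soon as all eigenvalues of the current operator exceed $\Theta$.

\paragraph{One step.}
If the process has not stopped before step $i$, take a unit eigenvector $\ket\phi$ of $M_{i-1}$ with eigenvalue at most $\Theta$. Call $c$ eligible if $\bra\phi E_c\ket\phi\geq\Tr[E_c]/(2D)$. Since $\sum_c\Tr[E_c]\leq D$, the eligible outcomes have total probability at least $1/2$ in the state $\ket\phi$. Choose $c=c_i$ among them with probability proportional to $\bra\phi E_c\ket\phi$. Given the past, this probability is at most $2\Tr[E_c]$.

Let $Z\coloneqq K_cM_{i-1}^{-1}K_c^\dagger$. From $M_{i-1}^{-1}\geq\Theta^{-1}\proj\phi$ and $\Theta\geq2D$, we obtain $\|Z\|\geq\Theta^{-2}\Tr[E_c]$. Let $n_r$ be the number of eigenvalues of $Z$ that are at least
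\begin{equation}
 \xi_r\coloneqq\Theta^{-2-3r}\Tr[E_c].
\end{equation}
Then $n_0\geq1$ and $n_\ell\leq D\leq2^\ell$, so $n_{r+1}\leq2n_r$ for some $r\in\{0,\ldots,\ell-1\}$. Set $\lambda_i\coloneqq\xi_r/\Theta$, and let $V_i$ be spanned by the eigenvectors of $Z$ with eigenvalue at least $\xi_{r+1}=\lambda_i/\Theta^2$. These choices give
\begin{equation}
 \lambda_i\geq\Theta^{-3\ell}\Tr[E_c],
 \qquad
 \big\|(I-\Pi_{V_i})Z(I-\Pi_{V_i})\big\|\leq\lambda_i/\Theta^2,
 \label{eq:step-bounds}
\end{equation}
and
\begin{equation}
 \frac{\det M_i}{\det M_{i-1}}=\det(I+Z/\lambda_i)\geq\Theta^{n_r}\geq\Theta^{(\dim V_i)/2}.
 \label{eq:det-growth}
\end{equation}

\paragraph{Termination and total dimension.}
By \eqref{eq:step-bounds}, each step adds an operator of norm at most $\Theta^{3\ell}$. After $J\leq\Theta$ steps, we therefore have $M_J\leq M_0+\Theta^{3\ell+1}I$. It follows that
\begin{equation}
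 \frac{\det M_J}{\det M_0}
 \leq(1+\Theta^{3\ell+1})^{\dim W}(1+\Theta^{-1})^D
 \leq\Theta^{(3\ell+2)\dim W},
\end{equation}
where we used $\Gamma\geq3\ell+2$, $\Theta\geq D$, and $\Theta\geq2e$. Comparison with \eqref{eq:det-growth} yields
\begin{equation}
 J\leq\sum_{i=1}^J\dim V_i\leq(6\ell+4)\dim W\leq\Gamma\dim W\leq\Theta-2.
\end{equation}
The process thus cannot complete $\lfloor\Theta\rfloor$ steps. It stops after some $J\leq\Theta-2$ steps, and (a) holds.

\paragraph{Every admissible state passes a threshold.}
A state $\sigma$ as in (b) satisfies $\Tr[M_0\sigma]\leq2$. If $\Tr[E_{c_i}\sigma]<\lambda_i$ for all $i$, then $\Tr[M_J\sigma]\leq2+J\leq\Theta$, contrary to the stopping rule. Let $i$ be the first index with $\Tr[E_{c_i}\sigma]\geq\lambda_i$. The same estimate gives $\Tr[M_{i-1}\sigma]\leq\Theta$. A positive semidefinite operator is bounded by its trace times the identity, so $M_{i-1}^{1/2}\sigma M_{i-1}^{1/2}\leq\Theta I$ and this operator has trace at most $\Theta$. With $\Pi\coloneqq I-\Pi_{V_i}$ and $Z$ as in step $i$,
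\begin{align}
 \Tr[\Pi K_{c_i}\sigma K_{c_i}^\dagger]
 &=\Tr\!\left[\big(M_{i-1}^{-1/2}K_{c_i}^\dagger\Pi K_{c_i}M_{i-1}^{-1/2}\big)\big(M_{i-1}^{1/2}\sigma M_{i-1}^{1/2}\big)\right]\notag\\
 &\leq\|\Pi Z\Pi\|\,\Tr[M_{i-1}\sigma]\leq\lambda_i/\Theta.
\end{align}
Dividing by the outcome probability proves (b).

Finally, a given $c$ is chosen in each step with conditional probability at most $2\Tr[E_c]$. When it is chosen, $1/\lambda_i\leq\Theta^{3\ell}/\Tr[E_c]$. There are fewer than $\Theta$ steps, so the expectation in (c) is at most $2\Theta^{3\ell+1}\leq\Theta^\Gamma$.
\end{proof}

\subsection{The exact simulation}
Applying the selection lemma at each level of the tree gives \eqref{eq:list-condition} up to a large multiplicative factor. Independent samples then remove that factor, at a cost proportional to its logarithm.

\begin{theorem}[Exact simulation of feedback protocols]\label{thm:simulation}
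Every $k$-round feedback protocol of dimension $D\geq2$ is simulated exactly by a classical protocol of size
\begin{equation}
 D\,\big(10\lceil\log D\rceil\big)^{k+1}.
\end{equation}
\end{theorem}
\begin{proof}
Set $\Theta_0\coloneqq\Gamma D+2$, $\Theta_j\coloneqq\Theta_{j-1}^\Gamma$, and $C_j\coloneqq\Theta_1\cdots\Theta_j$, with $C_0\coloneqq1$. Consider a node with $j$ remaining messages of total dimension $F$, and a nonzero subspace $V$ of Bob's memory. We claim that there is a random list $H$ with $|H|\leq\Gamma^jF\dim V$ such that
\begin{equation}
 \Pr(H\subseteq B)\leq C_jP(B)\qquad\text{for all }B\subseteq\cY,
 \label{eq:induction}
\end{equation}
for every continuation in which Bob's state has weight at most $\Theta_j^{-1}$ outside $V$.

For $j=0$, take the label of the leaf. For $j\geq1$, let $Q$ be the next message, and apply Lemma~\ref{lem:selection} with $W=V\otimes Q$ and $\Theta=\Theta_{j-1}$. Given the selected sequence, draw for each $i$ the list $H_i$ supplied by induction for the child $c_i$ and the subspace $V_i$. Let $H$ be their union. Property (a) gives the bound on $|H|$.

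Fix an admissible continuation, and let $\sigma$ be Bob's state after $Q$ arrives. Alice's operation does not change the marginal on his memory, so $\sigma$ has weight at most $\Theta_j^{-1}=\Theta^{-\Gamma}$ outside $W$. Let $P(c,B)$ be the joint probability that the next outcome is $c$ and the final output lies in $B$. For the index $i$ given by (b), the induction hypothesis applies to the continuation conditioned on $c_i$. Hence
\begin{equation}
 \Pr(H\subseteq B\mid\text{selected sequence})
 \leq C_{j-1}\frac{P(c_i,B)}{\Tr[E_{c_i}\sigma]}
 \leq C_{j-1}\sum_{i'}\frac{P(c_{i'},B)}{\lambda_{i'}}.
\end{equation}
By (c), the expectation of the right side is at most $C_{j-1}\Theta_j\sum_cP(c,B)=C_jP(B)$. This proves the claim.

At the root we obtain a random list $H$ of size at most $\Gamma^kD$ with $\Pr(H\subseteq B)\leq C_kP(B|x)$ for all $x$ and $B$. Form $H'$ by adding $R\coloneqq\lceil2D\ln C_k\rceil$ independent samples from the distribution $\nu$ of Lemma~\ref{lem:dominate}. Put $v\coloneqq1-P(B|x)$. Since $\nu(\cY\setminus B)\geq v/D$, all the added samples lie in $B$ with probability at most $e^{-Rv/D}\leq C_k^{-2v}$. If $v\geq1/2$, then
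\begin{equation}
 \Pr(H'\subseteq B)\leq C_kP(B|x)\,C_k^{-1}=P(B|x).
\end{equation}
If $v\leq1/2$, then $C_k\geq2$ and convexity give
\begin{equation}
 \Pr(H'\subseteq B)\leq4^{-v}\leq1-v=P(B|x).
\end{equation}
Lemma~\ref{lem:list} now provides an exact simulation.

It remains to count. From $\Theta_0\leq11\ell2^\ell$ we get $\ln\Theta_0\leq4\ell=\frac25\Gamma$. Since $\Gamma\geq10$,
\begin{equation}
 \ln C_k=(\Gamma+\cdots+\Gamma^k)\ln\Theta_0\leq\tfrac49\Gamma^{k+1}.
\end{equation}
Therefore $|H'|\leq(\frac1{10}+\frac89)D\Gamma^{k+1}+1\leq D\Gamma^{k+1}$, where the last step uses $D\Gamma^{k+1}\geq200$.
\end{proof}

\section{Asymptotic consequences for the simulation cost}\label{sec:asymptotic}
We now combine the two bounds. Recall that $\Delta_k(n,\delta)$ is the number of extra bits needed, in the worst case, to simulate within $\delta$ a protocol that uses at most $n$ qubits in at most $k$ rounds. For $\delta\in[0,1/4]$, define
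\begin{equation}
 N\coloneqq\min\{n,\log(1/\delta)\},
\end{equation}
with $N=n$ when $\delta=0$.

\begin{corollary}[Order of the simulation overhead]\label{cor:overhead}
For every $k\geq2$, as $N\to\infty$,
\begin{equation}
 \tfrac15\log N-O(\log\log N)
 \leq\Delta_k(n,\delta)
 \leq\big\lceil(k+1)\log(10N)\big\rceil,
 \label{eq:overhead}
\end{equation}
with an absolute implied constant. Thus $\Delta_k(n,\delta)=\Theta(\log N)$ for each fixed $k\geq2$. If $\delta\geq2^{-n}$, the upper bound improves to $\lceil\log N\rceil$, whatever the number of rounds.
\end{corollary}
\begin{proof}
If $\delta\geq2^{-n}$, then $N=\log(1/\delta)$, and Lemma~\ref{lem:dominate} with $L=2^{n+\lceil\log N\rceil}$ gives simulation error at most $e^{-N}\leq\delta$. Otherwise $N=n$, and Theorem~\ref{thm:simulation} gives the upper bound in \eqref{eq:overhead}.

For the lower bound, take the largest $s$ for which the parameters of Theorem~\ref{thm:separation} satisfy $2^{10}\theta^5\kappa^2\leq N$. Then $s=\frac15\log N-O(\log\log N)$ and $n\geq\theta^5$. Both $\delta$ and the quantum error in that theorem are at most $2^{-42\theta^4\kappa}$. A simulation within $\delta$ by $n+s$ bits would solve the task with error at most $2\cdot2^{-42\theta^4\kappa}<2^{-32\theta^4\kappa}$. This contradicts part (ii) of the theorem, so $\Delta_k(n,\delta)>s$.
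\end{proof}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of results}
Classical feedback breaks the equivalence between qubits and bits for a receiver who has no input and no initial entanglement. The equivalence still holds for decoding a uniform message~\cite{Wilde26} and, over a noiseless channel, for tasks solved without error. For general tasks it fails with two qubits and one feedback bit, and that example tolerates erasure probabilities up to about $0.19$.

With two long noiseless messages, the quantum error can be exponentially small while any fixed number of additional classical bits leaves a constant error. Conversely, a logarithmic number of additional bits per round permits exact simulation. These bounds determine the order of the overhead, for exact and for highly accurate simulation, at every fixed number of rounds.

\subsection{Directions for future research}
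Our bound for exact simulation grows with the number of rounds. When $n$ qubits are sent one at a time, we know only that the overhead lies between $\Omega(\log n)$ and $O(n\log n)$ bits. It would be interesting to decide whether many rounds of feedback can change the asymptotic rate of exact simulation. For two rounds, the overhead lies between $(\frac15-o(1))\log n$ and $(3+o(1))\log n$, and the correct coefficient is unknown.

For erasure channels, Corollary~\ref{cor:erasure} covers only $p<(3-\sqrt5)/4$. Losing a densely coded qubit also wastes the entanglement distributed earlier, so the mechanism becomes expensive as $p$ grows. We do not know whether some task exhibits an advantage for every $p<1$, or whether classical feedback protocols become optimal for all tasks above a threshold.

\end{document}
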